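# Beyond Top Trading Cycles in Heavily Overdemanded Random Markets: The Asymptotic Relevance of Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Tercieux (2026) show that in a large balanced random market, half of all envy under Top Trading Cycles (TTC) is justified, as under Random Serial Dictatorship. They ask whether any Pareto efficient and strategy-proof mechanism does significantly better. We study their model with $n$ objects and $N\ge n$ agents: preferences and priorities are independent and uniform, and every agent must rank all objects. For $N\ge 2n$, the justified share of envy under TTC still tends to one half. Yet if $\log(N/n)/(\log\log n)^2\to\infty$, there is a *deterministic*, strategy-proof and Pareto efficient mechanism under which this share tends to *zero*. Thus $n^{1+o(1)}$ agents suffice. In contrast, if $N=O(n)$, the share is bounded away from zero under every Pareto efficient mechanism. The construction rests on a hat-guessing strategy.

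## 1. Introduction

Schools, public housing and other indivisible goods are often allocated according to priorities. An agent has *justified envy* if she prefers an object that went to someone with lower priority for it. A Pareto efficient mechanism cannot always avoid such envy. The standard way to limit it while keeping efficiency and strategy-proofness is Top Trading Cycles (Abdulkadiroğlu and Sönmez, 2003).

Che and Tercieux (2026) measure how much TTC achieves. Their main statistic is the *incidence ratio*, the expected number of incidences of justified envy divided by the expected number of incidences of envy. Random Serial Dictatorship (RSD) ignores priorities and has ratio $1/2$. They prove that in a balanced market with uniformly random preferences and priorities, the ratio of TTC also tends to $1/2$. They suggest that efficiency and strategy-proofness themselves may be responsible, and they leave open whether some mechanism with both properties improves significantly on RSD.

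There is a natural reason to expect that none does. A deterministic strategy-proof mechanism offers each agent a menu that does not depend on her report, and her choice from it is uniformly random. To respect priorities, the mechanism must confine her to objects for which she has high priority. Efficiency, however, lets it withhold an object from her only if that object goes to someone who does not envy her. The mechanism must therefore find agents with particular tastes, without letting anyone's own report affect whether she is found.

We show that this can be done when agents sufficiently outnumber objects. Let there be $n$ objects and $N$ agents, all of whom rank every object above being unmatched. In the uniform random market we obtain three results.

* For $N\ge 2n$, the incidence ratio of TTC is within $4/\sqrt n$ of $1/2$ (Proposition 1).
* For $N\ge2n$, some deterministic, strategy-proof and Pareto efficient mechanism has incidence ratio
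$$O\!\left(\frac{(\log\log n)^2}{\log\min\{N/n,\,n\}}\right)$$
(Theorem 2). This tends to zero if $N\ge n^{1+\delta}$ for a fixed $\delta>0$, and already if $N\ge n\,e^{(\log\log n)^3}$.
* If $n\le N=O(n)$, every Pareto efficient mechanism has an incidence ratio bounded away from zero, whatever its incentive properties (Theorem 3).

The open question therefore has a positive answer in heavily overdemanded markets, where the improvement is the largest possible. The number of agents needed for a vanishing ratio is determined up to a factor $n^{o(1)}$. Efficiency and strategy-proofness hold exactly and at every profile. The construction does not cover balanced markets.

The main tool is a result about hat guessing (Theorem 1). Each player in a group has a color, and whether she is selected may depend only on the colors of the others. We give a rule that *never* selects two players of the same color. When colors are random and roughly equally likely, it selects a player of *every* color with probability inverse polylogarithmic in the number of colors.

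The paper is related to three lines of work. The first concerns justified envy under efficient mechanisms. Abdulkadiroğlu et al. (2020) show that TTC is envy-minimal among efficient and strategy-proof mechanisms in one-to-one markets, and Doğan and Ehlers (2022) extend this result. Their comparisons require an improvement at every profile. Our results show that a mechanism can be far better than TTC on average. Hamdan (2026) optimizes the order of a serial dictatorship for expected justified envy. Che and Tercieux (2019) obtain efficiency, stability and incentives together, but each only asymptotically.

The second concerns the range of efficient and strategy-proof mechanisms. Pycia and Ünver (2017) characterize the group strategy-proof ones, and Bade (2020) shows that these become RSD when agents' roles are randomized. We require only individual strategy-proofness, and we let agents who receive nothing affect the outcome. Erdil (2014), Basteck and Ehlers (2025) and the preprint arXiv:2612.20677 study strategy-proof lotteries that improve on RSD, the last by using a surplus of agents. Those improvements concern welfare and rely on randomization.

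The third is impartial selection (Alon et al., 2011; Holzman and Moulin, 2013) and hat guessing. Aggarwal et al. (2011) use hat guessing to derandomize auctions. The modular-sum device in our mechanism is folklore. Pratt et al. (2018) combine permutation parity with the leading bit at which two numbers differ to solve a different hat puzzle, and the same two ingredients keep our selected colors distinct. We add a chain construction that makes all colors appear at once.

Section 2 gives an example and Section 3 the model. Section 4 states the selection theorem, and Section 5 builds the mechanism. Section 6 gives the lower bound and discusses limitations. The longer proofs are in the Appendix.

## 2. Example

Take two objects, $a$ and $b$, and two agents. Select agent 1 if agent 2's favorite is $b$, and select agent 2 if agent 1's favorite is $a$.

| Favorites of 1 and 2 | $(a,a)$ | $(a,b)$ | $(b,a)$ | $(b,b)$ |
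|---|---|---|---|---|
| Selected | 2 | 1 and 2 | nobody | 1 |

Neither agent affects her own selection, and selected agents never have the same favorite. At one profile, every object is the favorite of a selected agent.

Suppose we have a group of agents and a rule of this kind for $n$ objects. Let $k$ be an agent outside the group, and let $B$ be the set of objects for which she has high priority. Proceed as follows.

1. Give a selected member her favorite if an even number of the *other* members have their favorites in $B$.
2. Let $k$ choose from $B$ if every object is the favorite of a selected member and an even number of *all* members have their favorites in $B$.
3. Assign what is left by serial dictatorship among $n$ further agents.

Nobody affects her own menu, so this is strategy-proof. When the condition in step 2 holds, a selected member is served exactly if her favorite lies outside $B$. The objects left for $k$ are then exactly those in $B$, so the outcome is efficient. A serial dictatorship would leave this particular set with probability only $1/\binom n{|B|}$.

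This procedure spends $n-|B|$ objects to honor one agent's priority. Our mechanism keeps it for rare emergencies. In ordinary rounds it finds many high-priority agents who can all be accommodated by giving away the same small set of objects.

## 3. Model

There are $N$ agents and a set $O$ of $n\le N$ objects, each with one copy. Agent $i$ has a strict ranking $P_i$ of $O$ and prefers every object to being unmatched. Reports are rankings of the same kind. Object $o$ has a strict priority ranking $\succ_o$ of the agents.

A **deterministic mechanism** maps each profile $(P,\succ)$ to a matching. It is **strategy-proof** if no agent ever obtains a better outcome by misreporting. It is **Pareto efficient** if its matching is never Pareto dominated for the agents. An efficient matching assigns every object. We use the standard fact that the efficient matchings are exactly the outcomes of serial dictatorships (Abdulkadiroğlu and Sönmez, 1998).

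A pair $(i,o)$ is an **incidence of envy** if $i$ prefers $o$ to her outcome. It is **justified**, or a **blocking pair**, if $i$ also has higher priority for $o$ than its recipient. Let $E$ and $J$ count the incidences and the justified incidences. Let $R_o$ be the priority rank of the recipient of $o$, rank 1 being the best.

In the **random market**, all rankings are independent and uniform. The **incidence ratio** of a mechanism is $\rho=\mathbb E[J]/\mathbb E[E]$. Unmatched agents envy every object, so for $N\ge2n$ every efficient matching satisfies
$$E\ge nN/2,\qquad J\le\sum_{o}R_o. \tag{1}$$

Under **RSD**, agents choose in a uniformly random order. Under **TTC**, each remaining agent points to her favorite remaining object, and each remaining object points to its highest-priority remaining agent. Agents on cycles leave with the objects they point to, and the process repeats. The irrelevance result of Che and Tercieux extends to overdemanded markets.

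**Proposition 1.** *In the random market with $N\ge 2n$, we have $\rho(\mathrm{RSD})=\frac12$ and $\frac12-\frac4{\sqrt n}\le\rho(\mathrm{TTC})\le\frac12$.*

*Proof.* See Appendix C. ∎

## 4. Impartial Selection of Distinct Representatives

Let $\mathcal C$ be a finite set of colors. A **selection rule** for $g$ players maps each $(c_1,\dots,c_g)\in\mathcal C^g$ to a set of players. It is **impartial** if whether $i$ is selected never depends on $c_i$. It is **distinct** if it never selects two players of the same color.

Given a distribution $\pi$ on $\mathcal C$ and a number $p$, call a color $c$ **frequent** if $\pi(c)\ge p$. Call a selection **complete** if it contains a player of every frequent color.

**Theorem 1.** *There is an absolute constant $K$ with the following property. Let $0<p\le1/16$, and suppose $\pi(c)\le8p$ for all $c$. Then for some $g\le Kp^{-1}\log(1/p)$ there is an impartial and distinct rule for $g$ players such that, when colors are drawn independently from $\pi$,*
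$$\Pr\{\text{the selection is complete}\}\ \ge\ \frac1{K\log^4(1/p)}.$$

*Proof.* See Appendix A. ∎

The difficulty is that a selected player remains selected when she switches to any other color. Each switch must therefore remove the representative of that color, who cannot herself be selected on the basis of it.

The rule uses two tests, both computed from the other players' colors. A checksum eliminates all but two neighboring players of each color, and a parity test eliminates exactly one of these two. The checksum is designed so that a typical color class has two neighbors whose removal leaves it unchanged. A single condition on the whole profile then produces representatives for all frequent colors.

## 5. The Asymptotic Relevance of Priorities

**Theorem 2.** *There are absolute constants $C$ and $n_0$ such that, for all $n\ge n_0$ and $N\ge2n$, some deterministic, strategy-proof and Pareto efficient mechanism satisfies, in the random market,*
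$$\rho\ \le\ 2\,\mathbb E\Big[\frac1n\sum_{o}\frac{R_o}{N}\Big]\ \le\ \frac{C(\log\log n)^2}{\log\min\{N/n,\,n\}}.$$

**Corollary 1.** *Suppose $n\to\infty$ and $\log(N/n)/(\log\log n)^2\to\infty$. Under the mechanism of Theorem 2, the incidence ratio and the expected fraction of agent-object pairs that block both tend to $0$. Under TTC and RSD, both tend to $1/2$.*

The corollary follows from Theorem 2 and Proposition 1, since $n(N-n)\le E\le nN$. The rest of this section proves the theorem.

### 5.1 The mechanism

Throughout, $n$ is large and $\ell=\log n$. The mechanism aims to give each object to an agent in roughly the top $\varepsilon$ fraction of its priority ranking. For $\varepsilon\in[1/\ell,1/2]$, set
$$\beta=\ell^{-17},\qquad T=\lceil\ell^{16}\rceil,\qquad r_0=\lceil2\varepsilon^{-1}\log(1/\beta)\rceil,\qquad r_1=\lceil5\ell^2\rceil,$$
$$G_0=\lceil(2/\beta)^{r_0+2}\rceil,\qquad G_1=\lceil\beta G_0\rceil,\qquad G=G_0+G_1 .$$
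Note that $r_0<r_1$. We will choose $\varepsilon$ so that $G_0\le n$ and the mechanism uses at most $\min\{N,n^2\}$ agents.

**The seed.** We first allow a random seed, independent of preferences and priorities, and fix its value at the end. For each object, the seed contains $N$ independent uniform numbers in $[0,1]$, sorted. The agent with the $j$th priority for $o$ receives the $j$th smallest as her **score** $y_{io}$. In the random market, the scores are therefore independent and uniform. The seed also contains a separate uniform number for each agent, used for her draw below, together with the offsets and bits introduced below.

**The agents.** There are at most $T$ rounds and a final stage. Each round has its own three groups, called **claimants**, **absorbers** and **reserves**. The final stage has $n$ agents. These sets are disjoint and fixed in advance. An agent takes part at most once, and anyone who is not served stays unmatched.

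Consider a round that begins with a set $O'$ of $m$ unassigned objects. If $m<n/\ell$, skip to the final stage. Otherwise let $s=\lceil\beta m\rceil$. The round uses sets $Z_\gamma\subseteq O'$, supplied by Lemma 1 and indexed by **codes** $\gamma\in\mathbb Z/G\mathbb Z$. There are $G_0$ **small** codes, with $|Z_\gamma|=s$, and $G_1$ **large** codes, with $|Z_\gamma|=m-s$.

**Step 1: Colors.**

* For a claimant $k$, let $B_k=\{o\in O':y_{ko}\le\varepsilon\}$. She is **exceptional** if none of her first $r_1+1$ choices in $O'$ lies in $B_k$. In that case her code is $\gamma_k=0$ and her color is a special symbol $*$.
* If claimant $k$ is not exceptional, let $x_k$ be her favorite in $B_k$, and let $A_k$ be the set of objects in $O'$ that she prefers to $x_k$. Her code $\gamma_k$ is drawn uniformly from those with $A_k\subseteq Z_\gamma$ and $x_k\notin Z_\gamma$, using only small codes if $|A_k|\le r_0$ and only large codes otherwise. Her color is $(\gamma_k,x_k)$.
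* For an absorber $i$, let $x_i$ be her favorite in $O'$. Her code $\gamma_i$ is drawn uniformly from those with $x_i\in Z_\gamma$. Her color is $(\gamma_i,x_i)$.
* The color of a reserve is her favorite in $O'$.

**Lemma 1.** *The sets $Z_\gamma$ can be chosen so that these draws are possible for every report and all scores, and so that the following hold in the random market.*

*(a) A claimant is exceptional with probability at most $n^{-5}$. Her color distribution satisfies the hypothesis of Theorem 1 with $p=1/(3G_0m)$, and every $(\gamma,o)$ with $\gamma$ small and $o\in O'\setminus Z_\gamma$ is frequent.*

*(b) An absorber's color distribution satisfies the hypothesis with some $p\ge1/(2Gm)$, and every $(\gamma,o)$ with $o\in Z_\gamma$ is frequent.*

*Proof.* See Appendix B. ∎

For reserves take $p=1/m$, so that all their colors are frequent. In all three groups $1/p\le4G_0n\le4n^2$. Theorem 1 therefore needs at most $12KG_0n\ell$ players per group and gives a complete selection with probability at least $2\ell^{-5}$. We set aside that many agents for each group. Only the first $g$ of them take part, where $g$ is the number given by Theorem 1.

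**Step 2: Selection and calls.** Apply the rule of Theorem 1 within each group. Take from the seed a uniform offset $\sigma\in\mathbb Z/G\mathbb Z$, and a fair bit $b_k$ for each claimant. Let
$$H=\sigma+\sum_i\gamma_i,$$
where the sum is over the round's claimants and absorbers. A claimant or absorber $i$ is **called** if $\gamma_i=H$. Equivalently, $\sigma+\sum_{j\ne i}\gamma_j=0$. All called agents thus have the same code, although nobody affects whether she is called.

**Step 3: Menus.**

* An absorber has menu $O'$ if she is selected and called, and no claimant is exceptional.
* A reserve has menu $O'$ if she is selected, exactly one claimant $k$ is exceptional, and the number of *other* reserves with favorite in $B_k$ is congruent to $b_k$ modulo 2.
* A claimant $k$ has menu $B_k$ if all of the following hold:
  * she is selected and called;
  * no *other* claimant is exceptional;
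  * the selections of absorbers and of reserves are both complete;
  * the number of reserves with favorite in $B_k$ is congruent to $b_k$ modulo 2.

All other menus are empty. An agent with a nonempty menu is **served**: she receives her favorite object in it.

**Final stage.** The last $n$ agents choose from the remaining objects in a fixed order.

### 5.2 Incentives and efficiency

**Lemma 2.** *For every seed, the mechanism is feasible, strategy-proof and Pareto efficient.*

*Proof.* The set $O'$ that an agent faces is determined by earlier rounds. Her own report affects neither her selection nor her call. The remaining conditions on her menu, and the sets $B_k$, involve only other agents' reports, the priorities and the seed. Each agent thus receives her favorite from a menu that she cannot affect. The same is true in the final stage, so the mechanism is strategy-proof.

We next show that the agents served in a round can be ordered so that each receives her favorite among the objects not yet taken. There are three cases.

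*No claimant is exceptional.* No reserve is served. The served absorbers have code $H$ and distinct colors, so they take distinct objects of $Z_H$, each her favorite in $O'$. Likewise, the served claimants take distinct objects outside $Z_H$. If a claimant $k$ is served, the selection of absorbers is complete. For each $o\in Z_H$, an absorber with color $(H,o)$ is then selected and called, so all of $Z_H$ is taken. Since $A_k\subseteq Z_H$, we may place the absorbers first and the claimants after them.

*Exactly one claimant $k$ is exceptional.* Only reserves and $k$ can be served. The served reserves have distinct favorites. If $k$ is served, her parity condition implies that a selected reserve is served exactly when her favorite lies outside $B_k$. By completeness, the reserves take precisely $O'\setminus B_k$. Place $k$ after them.

*Two or more claimants are exceptional.* Nobody is served.

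Concatenate these orders and append the final stage, after which no object remains. Put all other agents last. The outcome is that of a serial dictatorship, so it is a matching and it is Pareto efficient. ∎

### 5.3 Priorities

**Lemma 3.** *In the random market with a random seed, the expected number of objects not assigned to claimants is at most $10n/\ell$.*

*Proof.* Condition on the history before a round that is played. This history involves only the preferences, scores and draws of earlier groups, and earlier offsets and bits. The colors in the round are therefore independent, with the distributions described above. Because of the offset, $H$ is uniform and independent of the round's preferences, scores and colors.

Absorbers take at most $|Z_H|$ objects, and $\mathbb E|Z_H|\le s+mG_1/G\le4\beta n$. Over all rounds they take at most $4\beta nT\le8n/\ell$ objects in expectation.

Reserves are served only if some claimant is exceptional. There are at most $n^2$ claimants in all, so this has probability at most $n^{-3}$. Reserves thus take at most $n^{-2}$ objects in expectation.

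It remains to bound the number of objects that reach the final stage. In a round that is played, the probability that all three selections are complete and no claimant is exceptional is at least $(2\ell^{-5}-n^{-3})(2\ell^{-5})^2\ge\ell^{-15}$. Independently, $H$ is small with probability at least $1/2$.

Suppose both events occur, and fix $o\in O'$. If $o\in Z_H$, an absorber takes it. Otherwise a claimant $k$ with color $(H,o)$ is selected and called. She takes $o$ if her bit $b_k$ has the right value, which has conditional probability $1/2$. Hence $o$ is assigned in the round with probability at least $\ell^{-15}/4$.

The probability that all $T$ rounds are played and $o$ survives them is therefore at most $(1-\ell^{-15}/4)^T\le n^{-1/4}$. If the rounds stop early, fewer than $n/\ell$ objects remain. The total is at most
$$8n/\ell+n^{-2}+n^{3/4}+n/\ell\le10n/\ell. \qquad ∎$$

*Proof of Theorem 2.* The first inequality follows from (1). For the second, the mechanism uses at most $n(1+36KTG_0\ell)$ agents. Since $\log G_0=O((\log\ell)^2/\varepsilon)$, there is an absolute constant $C_0\ge1$ such that, for all $\varepsilon\in[1/\ell,1/2]$,
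$$1+36KTG_0\ell\le\exp\big(C_0(\log\ell)^2/\varepsilon\big). \tag{2}$$
Choose
$$\varepsilon=\frac{C_0(\log\ell)^2}{\log\min\{N/n,\,n\}}\ \ge\ \frac1\ell .$$
If $\varepsilon>1/2$, any serial dictatorship will do, because $R_o/N\le1<2\varepsilon$. Otherwise (2) shows that $G_0\le n$ and that at most $\min\{N,n^2\}$ agents are used, as required.

If $o$ goes to a claimant, then $R_o\le|\{i:y_{io}\le\varepsilon\}|$, and this count has mean $\varepsilon N$. In any case $R_o\le N$. Lemma 3 gives
$$\mathbb E\Big[\frac1n\sum_o\frac{R_o}N\Big]\le\varepsilon+\frac{10}{\ell}\le11\varepsilon .$$
This is an average over seeds, so the bound holds for some fixed seed. With that seed the mechanism is deterministic, and by Lemma 2 it is strategy-proof and efficient. Take $C=22C_0$. ∎

## 6. Discussion

### 6.1 How much excess demand is needed?

The factor $n^{o(1)}$ by which agents outnumber objects cannot be replaced by a constant, even if strategy-proofness is dropped.

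**Theorem 3.** *For every $D\ge1$ there is $c>0$ such that the following holds in the random market with $n$ large and $n\le N\le Dn$. With probability at least $1-e^{-cn}$, every Pareto efficient matching satisfies $J\ge cE$. Consequently, every mechanism that always produces a Pareto efficient matching, deterministic or not, has $\rho\ge c/2$.*

*Proof.* See Appendix D. ∎

Efficiency forces a constant fraction of objects to go to agents who rank them near the top. When $N=O(n)$, a typical object has only boundedly many such agents, so many recipients have mediocre priority. The proof shows that no matching with this feature makes justified envy rare.

### 6.2 Limitations

The construction uses the assumption that all objects are acceptable. This ensures that the final stage exhausts the supply, so agents with empty menus have nothing at stake. If agents could decline objects, leftovers would have to be offered to those agents, and Lemma 2 would no longer apply.

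We do not claim group strategy-proofness, since an unserved agent can change $H$ and with it the set of agents served. The theorem controls the number of blocking pairs, and does not bound the number of agents who belong to at least one. Finally, the constants are very large, and the seed and the sets $Z_\gamma$ are obtained by probabilistic arguments. The mechanism shows what the axioms permit and is not meant for practical use.

## 7. Conclusion

In uniform random markets with complete rankings and sufficient excess demand, TTC leaves asymptotically half of all envy justified, while another deterministic, efficient and strategy-proof mechanism leaves a vanishing share. In these markets, the two axioms do not explain the irrelevance of priorities under TTC.

Two questions are not settled here. One is whether $N/n\to\infty$ already suffices for a vanishing ratio. The other is whether a deterministic, efficient and strategy-proof mechanism can have a limiting ratio below $1/2$ in the balanced market.

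# Appendix

## A. Proof of Theorem 1

Let $\lambda=\log(1/p)$. Let $h$ be the power of two with $4\le hp<8$, and write $2h=2^d$. Set $\kappa=8\cdot4^{-128}$, $q=\lceil4\lambda/\kappa^2\rceil$ and $r=700q$. Then $d$, $q$ and $r$ are all $O(\lambda)$.

Take $g=2hq=O(\lambda/p)$ players, numbered $1,\dots,g$, and divide them into $q$ consecutive **cells** of size $2h$. Identify the players of each cell with the binary strings of length $d$, in lexicographic order. Two members of a set $X$ of players are **neighbors in $X$** if no member of $X$ lies between them. We write $X-x$ for $X\setminus\{x\}$.

### A.1 Words

For $X=\{x_1<\dots<x_t\}$, define a word $w(X)$ of length $t$. If $x_j$ is the first member of $X$ in its cell, letter $j$ is the name of that cell. Otherwise it is the length $\delta(x_{j-1},x_j)$ of the longest common prefix of $x_{j-1}$ and $x_j$. Names are distinct from numbers, so the alphabet has $q+d$ letters.

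**Lemma A.1.** *For $x\in X$, the word $w(X-x)$ is obtained from $w(X)$ by deleting one letter. If $x,y\in X$ are distinct and $w(X-x)=w(X-y)$, then $x$ and $y$ are neighbors in $X$.*

*Proof.* Let $u<v<z$ lie in one cell. Then $\delta(u,v)\ne\delta(v,z)$, since otherwise the next bit of $v$ would be both 1 and 0. Also, $\delta(u,z)$ is the smaller of the two. It follows that adjacent letters of $w(X)$ differ, and that removing $x_j$ deletes:

* letter $j$, if $x_j$ is the last member of $X$ in its cell;
* letter $j+1$, if it is the first but not the last;
* the larger of letters $j$ and $j+1$, otherwise.

When adjacent letters differ, deletions at different positions give different words. So if removing $x_j$ and removing $x_{j'}$ give the same word, they delete the same position, and $|j-j'|\le1$. ∎

### A.2 The checksum

A cell is **single** if it contains exactly one member of $X$. It is **double** if it contains exactly two, one in each half. Both properties can be read from $w(X)$: the cell's block is its name alone, or its name followed by the one letter 0. Call $X$ and $w(X)$ **rich** if there are more double cells than single cells.

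**Lemma A.2.** *For some $M=O(\lambda^4)$ there is a function $f$, from sets of at most $r$ players to $\mathbb Z/M\mathbb Z$, with the following properties.*

*(a) If $|X|\le r+1$ and $f(X-x)=f(X-y)$ for distinct $x,y\in X$, then $x$ and $y$ are neighbors in $X$.*

*(b) If $|X|\le r$ and $X$ is rich, then $f(X-x)=f(X-y)=f(X)$ for some two neighbors $x,y$ in $X$.*

*Proof.* For each set $\Sigma$ of cells and each $j>|\Sigma|/2$, fix an injection that sends every $j$-subset of $\Sigma$ to one of its own $(j-1)$-subsets. It exists by Hall's theorem: in the inclusion graph, $j$-subsets have degree $j$ and $(j-1)$-subsets have degree $|\Sigma|-j+1\le j$.

Given a rich word $w$, let $\Sigma$ be the set of its single and double cells, and apply the injection to the set of double cells. One cell is dropped. Let $w^-$ be the word obtained by making that cell single. The word $w^-$ determines $\Sigma$, the original set of double cells, and the blocks of all other cells. Hence $w\mapsto w^-$ is injective. It also shortens words by one letter. The words of sets of size at most $r$ therefore split into disjoint chains $w,w^-,(w^-)^-,\dots$, each with at most one word of each length.

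Join two chains if they contain distinct words, one in each, that arise by one-letter deletions from a common word. A chain has at most $r+1$ words. Each word admits at most $(r+1)(q+d)$ insertions, and each result admits at most $r+1$ deletions. So each chain is joined to fewer than $M=(r+1)^3(q+d)+1$ others. Label the chains greedily by elements of $\mathbb Z/M\mathbb Z$ so that joined chains have different labels. Let $f(X)$ be the label of the chain containing $w(X)$.

For (a), suppose $w(X-x)\neq w(X-y)$. These words have equal length, so they lie in different chains. By Lemma A.1 those chains are joined, which contradicts the equality of labels. The words are therefore equal, and Lemma A.1 shows that $x$ and $y$ are neighbors.

For (b), let $x$ and $y$ be the two members of $X$ in the dropped cell. Then $w(X-x)=w(X-y)=w(X)^-$, which lies in the chain of $w(X)$. ∎

### A.3 The rule

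Order the colors arbitrarily, and let $X_c$ be the set of players of color $c$. Let $\operatorname{inv}_i$ be the number of pairs $j<j'$, both different from $i$, with $c_j>c_{j'}$. For a constant $a\in\mathbb Z/M\mathbb Z$ chosen below, select player $i$ if and only if:

* **(S1)** $|X_c\setminus\{i\}|\le r$ for every color $c$;
* **(S2)** $\sum_c f(X_c\setminus\{i\})=a$;
* **(S3)** $i+\operatorname{inv}_i$ is even.

None of these conditions involves $c_i$, so the rule is impartial.

*If $i<j$ are neighbors in $X_c$, exactly one of them satisfies (S3).* Indeed, the color sequence without $i$ becomes the sequence without $j$ when one entry $c$ is moved past $j-i-1$ entries, none equal to $c$. Each passage changes the number of inversions by one. Thus $(j+\operatorname{inv}_j)-(i+\operatorname{inv}_i)$ is odd.

Suppose two players $i$ and $j$ of color $c$ are both selected. Then $|X_c|\le r+1$ by (S1), and $f(X_c-i)=f(X_c-j)$ by (S2). By Lemma A.2(a) they are neighbors, so one of them fails (S3). This contradiction shows that the rule is distinct.

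Call a profile **regular** if $|X_c|\le r$ for all $c$ and $X_c$ is rich for all frequent $c$. Suppose a profile is regular and $\sum_cf(X_c)=a$. By Lemma A.2(b), every frequent color has two neighbors who satisfy (S1) and (S2). One of them satisfies (S3). The selection is therefore complete.

It remains to show that a profile is regular with probability at least $1/2$. Some value of $a$ then gives a complete selection with probability at least $1/(2M)$.

Let a frequent color have probability $\pi$. Then $\pi\le1/2$ and $4\le h\pi\le64$. A cell is single with probability $2h\pi(1-\pi)^{2h-1}$, and double with probability $(h\pi)^2(1-\pi)^{2h-2}$. The second probability is at least twice the first. It is also at least $16\cdot4^{-128}$, since $1-\pi\ge4^{-\pi}$. So it exceeds the first by at least $\kappa$.

Cells are independent. By Hoeffding's inequality, the color class fails to be rich with probability at most $e^{-\kappa^2q/2}\le p^2$. There are at most $1/p$ frequent colors, so all are rich except with probability at most $p\le1/4$.

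Finally, $g\pi(c)\le128q$ for all $c$, and $g\le16q/p\le16qe^q$. The probability that some class has more than $r$ members is at most
$$\sum_c\frac{(g\pi(c))^{r+1}}{(r+1)!}\le g\,\frac{(128q)^r}{r!}\le g\Big(\frac{128e}{700}\Big)^r\le g\,2^{-r}\le\frac14. \qquad ∎$$

## B. Proof of Lemma 1

A **request of length $r$** is a pair $(A,x)$ with $A\subseteq O'$, $|A|=r$ and $x\in O'\setminus A$. There are $M_r=m\binom{m-1}r$ of them. A set $Z$ **fits** the request if $A\subseteq Z$ and $x\notin Z$. By double counting, a uniformly random set of size $z$ fits a given request with probability
$$q_{z,r}=\binom zr\frac{m-z}{M_r}. \tag{3}$$
Since $m\ge n/\ell$, for large $n$ we have
$$q_{s,r}\ge\Big(1-\frac sm\Big)\Big(\frac{s-r}m\Big)^r\ge\frac12\Big(\frac\beta2\Big)^{r_0}\quad\text{for }r\le r_0,$$
$$q_{m-s,r}\ge\frac sm\Big(1-\frac{rs}m\Big)\ge\frac\beta2\quad\text{for }r\le r_1.$$

Draw the sets $Z_\gamma$ independently and uniformly, with the prescribed sizes. Consider the following counts:

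* for each request of length at most $r_0$, the number of small codes whose sets fit it;
* for each request of length in $(r_0,r_1]$, the number of large codes whose sets fit it;
* for each object $o$, the number $d_o$ of codes with $o\in Z_\gamma$.

Each count is a sum of independent indicators. The means are at least $\frac12G_0(\beta/2)^{r_0}$, $\frac12\beta^2G_0$ and $\beta G_0$, respectively, and all of these are at least $\ell^{17}$. By the Chernoff bound, a count differs from its mean by more than a factor of two with probability at most $2e^{-\ell^{17}/8}$. There are only $e^{O(\ell^3)}$ counts. We may therefore fix sets for which every count is within a factor of two of its mean. In particular all counts are positive, so the draws are always possible.

(a) Each object lies in $B_k$ independently with probability $\varepsilon$. So $k$ is exceptional with probability at most $e^{-\varepsilon r_1}\le n^{-5}$. With probability at least $1-e^{-\varepsilon r_0}\ge1-\beta^2$, she is not exceptional and $|A_k|\le r_0$.

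Conditional on $|A_k|=r\le r_1$, the request $(A_k,x_k)$ is uniform by symmetry. Let $\gamma$ be a code of the kind used at length $r$. Suppose there are $G'$ codes of this kind, with sets of size $z$, and let $o\notin Z_\gamma$. The set $Z_\gamma$ fits $\binom zr$ requests $(A,o)$ of length $r$. For each of them, $\gamma$ is drawn with probability within a factor of two of $1/(G'q_{z,r})$. By (3), the conditional probability of color $(\gamma,o)$ is within a factor of two of $1/(G'(m-z))$.

For small $\gamma$, the probability of color $(\gamma,o)$ thus lies in
$$\Big[\frac{1-\beta^2}{2G_0(m-s)},\ \frac2{G_0(m-s)}\Big]\subseteq[p,8p],\qquad p=\frac1{3G_0m}.$$
For large $\gamma$, it is at most $2\beta^2/(G_1s)\le2/(G_0m)\le8p$. The color $*$ has probability at most $n^{-5}\le p$.

(b) Let $\bar d\in[1,G]$ be the common mean of the counts $d_o$. A color $(\gamma,o)$ with $o\in Z_\gamma$ has probability $1/(md_o)$. This lies in $[p,4p]$ for $p=1/(2m\bar d)$. ∎

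## C. Proof of Proposition 1

Under RSD the matching is independent of priorities, so the ratio is $1/2$.

For TTC we use the exchange argument of Che and Tercieux (2026). Call a cycle *short* if it has one agent and one object. Suppose $i$ envies the recipient $k$ of $o$, and let $j$ be the agent to whom $o$ points when it is assigned. Agent $i$ is still unassigned after that round, so $j\succ_oi$.

If the cycle is short, then $j=k$ and the envy is not justified. Otherwise $j\succ_ok$ as well. Exchanging $i$ and $k$ in $\succ_o$ then leaves the run of TTC unchanged and reverses whether the envy is justified. Let $S$ be the number of short cycles, and let $E'\le NS$ count the incidences of envy at their objects. We obtain $\mathbb E[J]=\frac12\mathbb E[E-E']$, and (1) gives
$$\tfrac12-\mathbb E[S]/n\ \le\ \rho(\mathrm{TTC})\ \le\ \tfrac12 .$$

It remains to show that $\mathbb E[S]\le4\sqrt n$. The cycles of TTC do not depend on the order in which they are removed, so we may find them by growing a path. Whenever the path is empty, start it at a remaining object. At each step, reveal where the last vertex points. This either extends the path or closes a cycle, which is removed. Every vertex placed on the path is eventually matched. There are thus at most $2n$ extensions and at most $n$ closings.

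All that has been revealed about the last vertex is that certain vertices, since removed, were its favorites at earlier times. Its pointer is therefore uniform over the remaining vertices on the other side. A short cycle forms only if it points to its predecessor. When $m$ objects remain, this has probability at most $1/m$. Steps with $m\ge\sqrt n$ produce at most $3\sqrt n$ short cycles in expectation, and fewer than $\sqrt n$ cycles form afterward. ∎

## D. Proof of Theorem 3

Generate preferences and priorities from independent uniform variables $u_{io},y_{io}\in[0,1]$, with smaller values better. For a matching $\mu$ that assigns every object, let $y_o$ be the score of the recipient of $o$, and let $Y(\mu)=\sum_oy_o$. Set $L=32D$ and $\eta=1/(80DL)$.

**Step 1.** *Except with exponentially small probability, every efficient matching has $Y\ge\eta n$.*

Consider the event that, for some set of $\lceil n/2\rceil$ objects and some set of at least $n/8$ agents, all the corresponding $u_{io}$ exceed $L/n$. Its probability is at most $2^{n+N}e^{-Ln/16}\le(2/e)^{2Dn}$.

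The number of pairs with $u_{io}\le L/n$ and $y_{io}\le4\eta$ is binomial with mean at most $n/20$. It exceeds $n/10$ with probability at most $e^{-n/60}$.

Suppose neither event occurs. An efficient matching is the outcome of a serial dictatorship. Each of its first $\lfloor n/2\rfloor$ agents prefers her object to the last $\lceil n/2\rceil$ objects chosen. All but at most $n/8$ of these agents therefore have $u_{i\mu(i)}\le L/n$. Among those, at most $n/10$ have $y_{i\mu(i)}\le4\eta$. For large $n$, at least $n/4$ objects thus have $y_o>4\eta$.

**Step 2.** *Except with exponentially small probability, every matching that assigns all objects and has $Y\ge\eta n$ satisfies $J\ge c'E$, for a constant $c'>0$.*

We use a weighted version of Knuth's (1976) integral for the expected number of stable matchings; see also Pittel (1989). Let $\theta=e^{-1/\eta}/6$ and $\alpha=\theta\eta$, and define
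$$\Phi=\sum_\mu\mathbf 1\{Y(\mu)\ge\eta n\}\,(1+\alpha)^{E(\mu)-J(\mu)}\,\theta^{J(\mu)},$$
where the sum is over matchings that assign every object.

Fix $\mu$ and condition on the variables of its matched pairs, with $Y\ge\eta n$. Write $u_i=u_{i\mu(i)}$, and set $u_i=1$ if $i$ is unmatched. The other pairs $(i,o)$ contribute independent factors, with means
$$1-u_i+u_i\big[(1+\alpha)(1-y_o)+\theta y_o\big]\le\exp\big(u_i[\alpha-(1-\theta)y_o]\big).$$
For large $n$ we have $\alpha n\le\theta Y$ and $1\le\theta Y$. Hence, for every $i$,
$$\sum_{o\ne\mu(i)}[\alpha-(1-\theta)y_o]\le\alpha n-(1-\theta)Y+1\le-(1-3\theta)Y .$$
The product of the means is thus at most $\exp(-(1-3\theta)Y\sum_iu_i)$. Integrating over the $u_i$ of the matched agents gives at most
$$\big((1-3\theta)Y\big)^{-n}e^{-(N-n)\eta n/2}.$$
There are $n!\binom Nn\le n!\,N^{N-n}$ matchings, and $Ne^{-\eta n/2}\le1$ for large $n$. Therefore
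$$\mathbb E[\Phi]\le n!\,(1-3\theta)^{-n}\,\mathbb E\big[Y^{-n}\mathbf 1\{Y\ge\eta n\}\big],$$
where $Y$ is a sum of $n$ independent uniform variables.

For $v\in[\eta n,n]$, apply Markov's inequality to $e^{-tY}$ with $t=n/v\le1/\eta$:
$$\Pr\{Y\le v+1\}\le e^{t(v+1)}\Big(\frac{1-e^{-t}}t\Big)^n\le e^{1/\eta}\Big(\frac{ev}n\Big)^n(1-6\theta)^n .$$
Cover $[\eta n,n]$ by at most $n+1$ intervals $[v,v+1]$, on each of which $Y^{-n}\le v^{-n}$. Using $n!\le en(n/e)^n$, we get
$$\mathbb E[\Phi]\le e^{1+1/\eta}\,n(n+1)\Big(\frac{1-6\theta}{1-3\theta}\Big)^n .$$
So $\Phi<1$ except with exponentially small probability. When $\Phi<1$, each of its terms is less than 1. This gives $J\ge c'E$ with $c'=\log(1+\alpha)/\log((1+\alpha)/\theta)$.

Steps 1 and 2 prove the first assertion for a sufficiently small $c$. For the second, any efficient mechanism has $\mathbb E[J]\ge c\,(\mathbb E[E]-nNe^{-cn})$. Also $\mathbb E[E]\ge1/n$, because two given agents share a favorite with probability $1/n$. Hence $\rho\ge c/2$ for large $n$. ∎
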